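\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hess}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\onevec}{\mathbf{1}}
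\newcommand{\semi}{\mathrm{sc}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\Fro}[1]{\|#1\|_{\mathrm F}}

\begin{document}

\title[The smoothed rank of the Max-Cut SDP]
{Rank $n^{2/5+o(1)}$ suffices for the Max-Cut semidefinite relaxation under Gaussian noise of constant relative size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be any symmetric $n\times n$ matrix of operator norm at most one, let $W$ be a normalized GOE matrix, and let $n^{-1/6}\le\sigma\le1$. For each fixed $\varepsilon>0$ we prove that, with high probability, every optimal solution of the Max-Cut semidefinite relaxation with cost $A+\sigma W$ has rank at most $\sigma^{-3/5}n^{2/5+\varepsilon}$. Above this rank, every second-order critical point of the Burer--Monteiro factorization is a global optimum. For constant $\sigma$ the exponent $2/5$ is best possible, and it replaces the Barvinok--Pataki exponent $1/2$ in smoothed analysis.
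\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An optimal solution of the Max-Cut relaxation may need about $\sqrt{2n}$ dimensions, while for a Gaussian objective it needs only about $n^{2/5}$. Which of these describes an objective that is chosen by an adversary and then perturbed at random? We show that Gaussian noise of any fixed relative size brings every objective down to the exponent of the purely random case.

For a symmetric cost matrix $M$, the relaxation of Goemans and Williamson \cite{GW95} is
\begin{equation}\label{eq:sdp}
 \max\{\langle M,X\rangle:X\in\Ell_n\},\qquad
 \Ell_n=\{X\in\R^{n\times n}:X\succeq0,\ \diag X=\onevec\}.
\end{equation}
Max-Cut is the case in which $M$ is a graph Laplacian. Barvinok \cite{Bar95} and Pataki \cite{Pat98} showed that some optimum has rank $r$ with $\binom{r+1}2\le n$. Bhardwaj and Narayanan \cite{BN26} realize every such $r$ as the rank of the unique optimum for a connected unweighted graph. They conjecture that for $G(n,\frac12)$ the exponent drops to $2/5$, as predicted for Gaussian spin glasses in \cite{Has00,AM04}.

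Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. Esfandiari and Hajiaghayi \cite[Theorem 3.1]{EH26} proved the Gaussian prediction: with probability tending to one, every optimum of \eqref{eq:sdp} for $M=W$ has rank
\begin{equation}\label{eq:EH}
 (c_*+o(1))\,n^{2/5},\qquad c_*=\tfrac52\bigl(\tfrac4{15\pi}\bigr)^{2/5}.
\end{equation}

The rank matters in computation because of the factorization of Burer and Monteiro \cite{BM03}. Let $\V_p$ be the set of $n\times p$ matrices with unit rows. One maximizes $\langle M,VV^\top\rangle$ over $\V_p$ by a local method. The \emph{slack} of $V\in\V_p$ is $S=\Diag(\diag(MVV^\top))-M$, and a matrix $\xi$ is \emph{tangent} at $V$ if each of its rows is orthogonal to the corresponding row of $V$. We call $V$ \emph{$\zeta$-critical} if
\[
 \Fro{SV}\le\zeta\qquad\text{and}\qquad
 \langle S,\xi\xi^\top\rangle\ge-\zeta\Fro\xi^2\quad\text{for every tangent }\xi .
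\]
Up to a factor of two, these are the usual conditions on the Riemannian gradient and Hessian. The $0$-critical points are the \emph{second-order critical points}, and they include all local maxima.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\le1/10$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $A$ be a deterministic symmetric matrix with $\|A\|\le1$, let $n^{-1/6}\le\sigma\le1$, and put
\[
 M=A+\sigma W,\qquad r_*=\sigma^{-3/5}n^{2/5+\varepsilon}.
\]
With probability at least $1-\exp(-n^{4/5})$, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every optimal solution of \eqref{eq:sdp} has rank at most $r_*$.
\item For every $p>r_*$, every second-order critical point $V\in\V_p$ gives an optimal solution $VV^\top$.
\item For every $p>r_*$ and $0\le\zeta\le n^{-7}$, every $\zeta$-critical point in $\V_p$ has objective value within $n^3\zeta$ of the optimum of \eqref{eq:sdp}.
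\end{enumerate}
\end{theorem}

Nothing is assumed about the eigenvectors of $A$ or about the shape of its spectrum. It may be the normalized Laplacian of one of the extremal graphs of \cite{BN26}, or it may contain a planted solution. Taking $A=0$ in \eqref{eq:EH} shows that the exponent cannot be lowered.

\begin{corollary}\label{cor:exponent}
Fix $0<\sigma\le1$. Let $r_\sigma(n)$ be the least $r$ such that, for every $A$ with $\|A\|\le1$, the cost $A+\sigma W$ has an optimum of rank at most $r$ with probability at least $1/2$. Let $p_\sigma(n)$ be the least $p$ such that, for every such $A$, all second-order critical points in $\V_p$ solve \eqref{eq:sdp} with probability at least $1/2$. Then
\[
 \lim_{n\to\infty}\frac{\log r_\sigma(n)}{\log n}
 =\lim_{n\to\infty}\frac{\log p_\sigma(n)}{\log n}=\frac25 .
\]
\end{corollary}

The standard exactness guarantees for general costs operate at the Barvinok--Pataki scale. Boumal, Voroninski and Bandeira \cite{BVB20} prove that second-order critical points are optimal for almost every cost when $\binom{p+1}2>n$. Smoothed versions, which also treat approximate critical points, appear in \cite{BBJN18,PJB18}, and Cifuentes and Moitra \cite{CM22} obtain polynomial running time for $p\ge(1+\varepsilon)\sqrt{2n}$. Slightly below $\sqrt{2n}$, Waldspurger and Waters \cite{WW20} find a set of costs of positive measure with non-optimal second-order critical points. Thus genericity alone cannot give Theorem~\ref{thm:main}, and the size of the noise has to be used. The smoothed results just cited allow weaker noise and more general constraints than ours. Our bound is below $\sqrt n$ whenever $\sigma\ge n^{-1/6+2\varepsilon}$. Since the Riemannian trust-region method reaches a $\zeta$-critical point in a number of iterations polynomial in $n$ and $1/\zeta$ \cite{BAC19}, part (iii) gives a polynomial iteration bound at this lower rank.

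The proof of \eqref{eq:EH} uses the Haar distribution of the eigenvectors to construct nearly optimal primal and dual solutions. For an arbitrary $A$ we have no such description, and our proof never identifies the optimal value. It compares two scales. Restricting to $R$ columns makes the slack negative by at most order $1/(\sigma R)$, in units of the noise. On the other hand, the noise should spread the lowest $R$ eigenvalues of the slack over an interval of length $(R/n)^{2/3}$. The second scale is the larger one when $R\gg\sigma^{-3/5}n^{2/5}$. Each comparison with a point of rank $R$ then reduces, by a power of $n$, the mass of a solution outside a low-dimensional subspace.

The difficulty is that the diagonal of the slack depends on $W$. It has $n$ free entries, whereas crowding $R$ eigenvalues together has probability about $e^{-R^2}$, so a union bound over diagonals stops at $R=\sqrt n$. We count critical points instead. If their slacks are nearly positive semidefinite and have about $K$ small eigenvalues, then their total weight is only about $e^{RK}$. Resampling a small part of the noise therefore improves $K$ to about $\sqrt{RK}$, and repetition brings $K$ close to $R$. The weight is a regularized version of the determinant in the Kac--Rice formula, as used for spin glasses in \cite{Fyo04,ABC13}. We do not evaluate its expectation, because the total weight has a deterministic bound.

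Section~\ref{sec:critical} sets up critical points and states the spectral estimate. Section~\ref{sec:reduce} deduces the main results from it. Sections~\ref{sec:noise} and~\ref{sec:count} supply the random matrix and counting lemmas, and Section~\ref{sec:resample} combines them. We end with a conjecture on the dependence on $\sigma$.

\section{Critical points and their slacks}\label{sec:critical}

We divide the cost by $\sigma$. From now on
\[
 M=A+W,\qquad \|A\|\le\Lambda:=1/\sigma\le n^{1/6}.
\]
The norm $\|\cdot\|$ is the operator norm. For a symmetric matrix $S$, we write $N_S(x)$ for the number of eigenvalues that are at most $x$, and $S_-\succeq0$ for its negative part. The positive constants $c,C$ may depend on the fixed parameters $\varepsilon,\ell,\delta$, and $n$ is always large in terms of these parameters.

We need objectives with a linear term. For $F\in\R^{n\times p}$ and $V\in\V_p$, put
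\[
 f_F(V)=\langle M,VV^\top\rangle+2\langle F,V\rangle .
\]
The \emph{multiplier}, \emph{slack} and \emph{residual} of $V$ for the field $F$ are
\[
 D=\Diag\bigl(\diag((MV+F)V^\top)\bigr),\qquad S=D-M,\qquad r=SV-F .
\]
The residual is tangent at $V$. Since $\langle D,VV^\top\rangle=\langle D,V'V'^\top\rangle$ for every $V'\in\V_p$, we have the exact expansion
\begin{equation}\label{eq:expand}
 f_F(V)-f_F(V')=\langle S,\Delta\Delta^\top\rangle+2\langle r,\Delta\rangle,\qquad\Delta=V'-V .
\end{equation}
At a maximizer of $f_F$, therefore, $r=0$ and $\langle S,\xi\xi^\top\rangle\ge0$ for all tangent $\xi$. The following averaging argument is due to Mei, Misiakiewicz, Montanari and Oliveira.

\begin{lemma}[Approximate dual feasibility \cite{MMMO17}]\label{lem:mmmo}
Let $p\ge3$, $V\in\V_p$, and $S=D-M$ with $D$ diagonal. If $\langle S,\xi\xi^\top\rangle\ge-\zeta\Fro\xi^2$ for all tangent $\xi$, then $S\succeq-\bigl(\zeta+2\|M\|/(p-1)\bigr)I$.
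\end{lemma}

\begin{proof}
Let $v_i$ be the rows of $V$, let $X=VV^\top$, and fix a unit vector $u\in\R^n$. For $g\sim N(0,I_p)$, take the tangent matrix with rows $\xi_i=u_i(I-v_iv_i^\top)g$. Then $\E\langle\xi_i,\xi_j\rangle=u_iu_j(p-2+X_{ij}^2)$, so
\[
 (p-2)\,u^\top Su+u^\top(S\circ X\circ X)u\ge-(p-1)\zeta .
\]
Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $S\circ X\circ X=D-M\circ X\circ X\preceq S+2\|M\|I$, and the claim follows.
\end{proof}

We will approach a solution through a sequence of critical points, each with a field built from low eigenvectors of the preceding slack. Write $s_R=(R/n)^{2/3}$.

\begin{definition}\label{def:chain}
A \emph{chain} of length $\ell$ and width $R$ consists of matrices $V_a\in\V_{p_a}$, $B_a\in\R^{R\times p_a}$ and $Z_a\in\R^{n\times R}$ for $1\le a\le\ell$, where $3\le p_a\le R$ and $\Fro{B_a}\le\sqrt n$. With $Z_0=0$, we require the following for each $a$.
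\begin{enumerate}[label=\textup{(\alph*)}]
\item For the field $Z_{a-1}B_a$, the point $V_a$ has zero residual and its slack satisfies $S_a\succeq-s_RI$.
\item Each column $z$ of $Z_a$ has $|z|\le1$ and satisfies $S_az=\lambda z$ for some $\lambda\in[-s_R,s_R]$.
\end{enumerate}
Zero columns are allowed in (b).
\end{definition}

\begin{proposition}[Few small eigenvalues]\label{prop:chain}
Fix $\ell\ge1$ and $0<\delta<1/4$, and let $n^{2/5}\le R\le n^{3/4}$ be an integer. With probability at least $1-e^{-R^2}-e^{-cn}$, every chain of length $\ell$ and width $R$ satisfies
\[
 N_{S_a}(s_R)\le Rn^\delta\qquad(1\le a\le\ell).
\]
\end{proposition}

The proof is given in Section~\ref{sec:resample}. Apart from the bound $\|W\|\le3$, this is the only property of the noise that we use.

\section{Reducing the dimension}\label{sec:reduce}

Let $R_1$ be the least even integer that is at least $\Lambda^{3/5}n^{2/5+\varepsilon/2}$, and put
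\begin{equation}\label{eq:scales}
 \mu=\frac{10\Lambda}{R_1},\qquad s_*=s_{R_1},\qquad\text{so that}\qquad \frac\mu{s_*}\le10\,n^{-5\varepsilon/6}.
\end{equation}
In this section we assume $\|W\|\le3$, which fails with probability at most $e^{-cn}$. Thus $\|M\|\le4\Lambda$. Call a matrix $V$ with unit rows, and with any number of columns, a \emph{target} if its slack $S_0$ for the zero field satisfies
\[
 \Fro{S_0V}\le n^{-6},\qquad S_0\succeq-\mu I .
\]
Note that $\|S_0\|\le2\sqrt n\,\|M\|\le8n^{2/3}$.

The next lemma improves a subspace that nearly contains the columns of a target. Its proof uses Gaussian projection followed by normalization, the usual rounding for rank-constrained Grothendieck inequalities \cite{BOV14}. We round only the part that the subspace misses, which makes the error proportional to that part.

\begin{lemma}[One reduction step]\label{lem:step}
Let $V$ be a target, let $R\ge R_1$ be even, and let $P$ be an orthogonal projection of rank at most $R/2$. Suppose that $\Fro{(I-P)V}^2\le\theta$, where $\theta\ge n^{-4}$. Then there are a field $F\in\R^{n\times R}$ with $PF=F$ and $\Fro F\le\sqrt n$, and a point of $\V_R$ with zero residual for $F$, whose slack $S$ satisfies
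\[
 S\succeq-\mu I,\qquad \|S-4\mu I-S_0\|\le Cn^{2/3}\sqrt\theta,\qquad
 \Fro{(I-P')V}^2\le C\frac\mu{s_*}\,\theta .
\]
Here $P'$ is the spectral projection of $S$ onto the eigenvalues at most $s_*$.
\end{lemma}

\begin{proof}
Append zero columns to $V$ and multiply on the right by an orthogonal matrix, so that $V=[V_{\rm h},0,V_{\rm t}]$, where the first two blocks have $R/2$ columns each and $PV_{\rm t}=0$. This does not change $S_0$. We identify an $n\times R$ matrix with its extension by zero columns. Put $F=4\mu PV$ and
\[
 \varphi(U)=f_0(U)-4\mu\Fro{U-PV}^2 .
\]
On matrices with unit rows, $\varphi$ and $f_F$ differ by a constant. Let $\widehat V$ maximize $\varphi$ on $\V_R$, and let $S$ be its slack for $F$. Its residual vanishes, and $S\succeq-\mu I$ by Lemma~\ref{lem:mmmo}.

We first construct a competitor. Let $\Gamma$ have $R/2$ columns and independent $N(0,2/R)$ entries. Put $\widetilde V=[V_{\rm h},V_{\rm t}\Gamma]$, and normalize its rows to obtain $U=\widetilde V+E\in\V_R$. If $\theta_i\le1$ is the squared length of the $i$-th row of $V_{\rm t}$, then $\sum_i\theta_i\le\theta$ and
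\[
 \E|E_i|^2\le\E(|\widetilde v_i|^2-1)^2=4\theta_i^2/R\le4\theta_i/R .
\]
Write $S_0=\Diag(d)-M$. We have $S_0\preceq\Diag(d)+5\Lambda I$, and $d_i+5\Lambda\ge0$ because $S_0\succeq-\mu I$. It follows that
\[
 \E\langle S_0,EE^\top\rangle\le\frac4R\sum_i(d_i+5\Lambda)\theta_i
 =\frac4R\langle S_0+M+5\Lambda I,V_{\rm t}V_{\rm t}^\top\rangle\le C\mu\theta .
\]
Moreover,
\[
 f_0(V)-f_0(U)=\langle S_0,UU^\top\rangle=\langle S_0,EE^\top\rangle+\langle S_0\widetilde V,2U-\widetilde V\rangle .
\]
The last term has expectation at most $3n^{-11/2}\le\mu\theta$, since $\E\Fro{S_0\widetilde V}^2=\Fro{S_0V}^2$. Also $\E\Fro{U-PV}^2\le C\theta$. Hence $\varphi(\widehat V)\ge f_0(V)-C\mu\theta$.

Put $\Delta=V-\widehat V$. Equation \eqref{eq:expand} at $V$, with zero field, gives
\[
 f_0(\widehat V)-f_0(V)\le\mu\Fro\Delta^2+\mu\theta\le2\mu\Fro{\widehat V-PV}^2+3\mu\theta .
\]
Together with the lower bound on $\varphi(\widehat V)$, this yields
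\[
 \Fro{\widehat V-PV}^2\le C\theta,\qquad\Fro\Delta^2\le C\theta,\qquad
 \varphi(\widehat V)-\varphi(V)\le C\mu\theta .
\]
By \eqref{eq:expand} at $\widehat V$, the last difference equals $\langle S,\Delta\Delta^\top\rangle$. Thus $\langle S+\mu I,\Delta\Delta^\top\rangle\le C\mu\theta$, and $\Fro{(I-P')\Delta}^2\le C\mu\theta/s_*$. The equation $S\widehat V=F$ reads
\[
 (S-4\mu I)\widehat V=4\mu(PV-\widehat V),
\]
so $\Fro{(I-P')\widehat V}^2\le C(\mu/s_*)^2\theta$. These two estimates give the bound for $(I-P')V$.

Finally, $Y=S-4\mu I-S_0$ is diagonal and $\widehat V$ has unit rows. Therefore
\[
 \|Y\|\le\Fro{Y\widehat V}\le4\mu\Fro{PV-\widehat V}+\|S_0\|\Fro\Delta+\Fro{S_0V}\le Cn^{2/3}\sqrt\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell=\lceil10/\varepsilon\rceil+1$ and $\delta=\varepsilon/(4\ell)$, and define $R_{a+1}=2\lceil R_an^\delta\rceil$. Then $R_\ell n^\delta\le r_*\le n^{3/4}$. For each $a\le\ell$, apply Proposition~\ref{prop:chain} with length $a$ and width $R_a$. All these conclusions, and $\|W\|\le3$, hold with probability at least $1-\exp(-n^{4/5})$.

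On this event we claim that every target satisfies
\begin{equation}\label{eq:nullity}
 N_{S_0}(s_*/2)\le r_* .
\end{equation}
Start with $P_0=0$ and set $\theta_a=\max\{n^{1-a\varepsilon/2},n^{-4}\}$. At step $a$, apply Lemma~\ref{lem:step} with $R_a$, $P_{a-1}$ and $\theta_{a-1}$, obtaining a slack $S_a$ and a projection $P_a$. The points constructed so far form a chain of width $R_a$: for $b<a$, take $Z_b$ to be an orthonormal eigenbasis of the range of $P_b$, padded by zeros, and take $Z_a=0$. Thus $P_a$ has rank at most $R_an^\delta\le R_{a+1}/2$. By \eqref{eq:scales} we also have $\Fro{(I-P_a)V}^2\le\theta_a$, so the construction continues. Since $\theta_{\ell-1}=n^{-4}$, the last step gives $\|S_\ell-S_0\|\le4\mu+Cn^{-4/3}\le s_*/2$. Hence $N_{S_0}(s_*/2)\le N_{S_\ell}(s_*)\le r_*$, proving \eqref{eq:nullity}.

If $VV^\top$ is optimal, then duality and complementary slackness give $S_0\succeq0$ and $S_0V=0$. So $V$ is a target, and \eqref{eq:nullity} proves (i).

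For (iii), the rescaling by $1/\sigma$ multiplies the tolerance and the objective gap by the same factor. It therefore suffices to treat $\zeta\le n^{-6}$ in the present normalization. A $\zeta$-critical point $V\in\V_p$ with $p>r_*$ is a target, by Lemma~\ref{lem:mmmo}. We finish with the rank-deficiency argument of \cite{JBAS10,BVB20}. By \eqref{eq:nullity}, there is a unit vector $e\in\R^p$ such that $Ve$ is orthogonal to all eigenvectors of $S_0$ with eigenvalue at most $s_*/2$. Then $|Ve|\le2\zeta/s_*$. For a unit vector $u\in\R^n$, the tangent projection $\xi$ of $ue^\top$ has $\Fro\xi\le1$ and $\Fro{\xi-ue^\top}\le|Ve|$. Consequently
\[
 u^\top S_0u\ge-\zeta-4\|S_0\|\zeta/s_*\ge-n^2\zeta .
\]
Every $X\in\Ell_n$ now satisfies $\langle M,X\rangle=f_0(V)-\langle S_0,X\rangle\le f_0(V)+n^3\zeta$. This proves (iii), and (ii) is the case $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
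A maximizer on $\V_p$ is second-order critical, so $r_\sigma(n)\le p_\sigma(n)$. Theorem~\ref{thm:main} gives $p_\sigma(n)\le n^{2/5+o(1)}$. The choice $A=0$ and \eqref{eq:EH} give $r_\sigma(n)\ge cn^{2/5}$.
\end{proof}

\section{The spectrum after Gaussian noise}\label{sec:noise}

We now consider a fixed matrix with independent noise added. We need a failure probability of the form $e^{-K^2}$ for displacing $K$ eigenvalues, with no regularity assumption on the fixed matrix.

Write $\nu_H$ for the empirical eigenvalue distribution of $H$, and $\dK$ for the supremum distance between distribution functions. Let $m_\nu(z)=\int(y-z)^{-1}\,d\nu(y)$, and let $\nu\boxplus\semi_t$ be the free convolution of $\nu$ with the semicircle law of variance $t$. We use the following facts from Biane \cite{Bia97}. For compactly supported $\nu$, the measure $\nu\boxplus\semi_t$ has a continuous density bounded by $1/(\pi\sqrt t)$. Its Stieltjes transform $\widetilde m$ extends continuously from the upper half-plane to the real line, and satisfies
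\begin{equation}\label{eq:subord}
 \widetilde m(z)=m_\nu(\omega),\qquad\omega=z+t\,\widetilde m(z).
\end{equation}

The first lemma follows the method of characteristics of Huang and Landon \cite{HL19} and von Soosten and Warzel \cite{vSW19}. We include the proof to record the tail bound.

\begin{lemma}[Eigenvalue counts]\label{lem:local}
Let $H$ be a deterministic symmetric matrix with $\|H\|\le n^4$, let $1/n\le t\le1$, and let $K\ge n^{1/10}$. Then
\[
 \Prob\bigl\{\dK(\nu_{H+\sqrt tW},\,\nu_H\boxplus\semi_t)>K/n\bigr\}\le\exp(-K^2/\log^8n).
\]
\end{lemma}

\begin{proof}
We may assume $K\le n$. Put $Q=K/\log^4n$, and let $W_\tau$ be symmetric matrix Brownian motion, so that $W_t$ has the law of $\sqrt tW$. Let $m_\tau$ and $\widetilde m$ be the Stieltjes transforms of $\nu_{H+W_\tau}$ and $\nu_H\boxplus\semi_t$.

Fix $z=x+i\eta$ with $n\eta\,\Im\widetilde m(z)\ge Q\log^3n$. The bound on the density implies $\eta\ge n^{-2}$. Put $b=\widetilde m(z)$, $z_\tau=z+(t-\tau)b$, $\eta_\tau=\Im z_\tau$ and $e_\tau=m_\tau(z_\tau)-b$. Then $e_0=0$ by \eqref{eq:subord}. With $G=(H+W_\tau-z_\tau)^{-1}$, It\^o's formula gives
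\[
 de_\tau=e_\tau\,m_\tau'(z_\tau)\,d\tau+n^{-2}\tr G^3\,d\tau-n^{-1}\tr(G^2\,dW_\tau).
\]
Stop the process when $|e_\tau|$ reaches $\Im b/\log n$. Before that time,
\[
 |m_\tau'(z_\tau)|\le\Bigl(1+\frac1{\log n}\Bigr)\frac{\Im b}{\eta_\tau},\qquad
 \frac{|\tr G^3|}{n^2}\le\frac{2\Im b}{n\eta_\tau^2},
\]
and the martingale term has quadratic variation at rate at most $4\Im b/(n^2\eta_\tau^3)$. As $d\eta_\tau=-\Im b\,d\tau$, its quadratic variation up to time $\tau$ is at most $2/(n\eta_\tau)^2$. Apply the exponential martingale inequality on each of the $O(\log n)$ dyadic ranges of $\eta_\tau$. Outside an event of probability $Ce^{-2Q^2}\log n$, the last two terms of $de_\tau$ integrate to at most $CQ/(n\eta_\tau)$ in modulus, for all $\tau$. The Gronwall factor from $\tau'$ to $\tau$ is at most $(\eta_{\tau'}/\eta_\tau)^{1+1/\log n}\le C\eta_{\tau'}/\eta_\tau$. Hence $|e_\tau|\le CQ\log n/(n\eta_\tau)$. This is below the stopping threshold, so
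\begin{equation}\label{eq:local}
 |m_t(z)-\widetilde m(z)|\le\frac{CQ\log n}{n\eta}.
\end{equation}

Take $x$ in a grid of mesh $n^{-2}$ in $[-2n^4,2n^4]$. The function $\eta\,\Im\widetilde m(x+i\eta)$ increases from $0$ to $1$. Let $\eta_x$ be the point where it equals $Q\log^3n/n$. By a union bound over a polynomial net, \eqref{eq:local} holds for all these $x$ and all $\eta\in[\eta_x,n^6]$, and also $\|W_t\|\le n$, except with probability $e^{-Q^2}$. For $\eta>n^6$ the two transforms then differ by at most $Cn^4/\eta^2$. For real $y$ we have
\[
 \frac\pi2\operatorname{sign}y=\int_{\eta_x}^\infty\frac{y\,d\eta}{y^2+\eta^2}+\frac{\eta_xy}{y^2+\eta_x^2}+O\Bigl(\frac{\eta_x^2}{y^2+\eta_x^2}\Bigr).
\]
Replace $y$ by $y-x$ and integrate against the two measures. By \eqref{eq:local} and the choice of $\eta_x$, their distribution functions differ at $x$ by at most $CQ\log^3n/n$. Monotonicity and the bound on the density extend this estimate to all real $x$.
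\end{proof}

Call a probability measure \emph{$L$-spread} if the $2/3$ power of its distribution function is $L$-Lipschitz. Such a measure has a lower edge that is no more crowded than a square-root edge. The second lemma says that noise of variance $t$ restores this property after an error of size $t^3$.

\begin{lemma}[Restoring the edge]\label{lem:spread}
Let $\nu'$ be $L$-spread, where $L\ge1$, and let $\nu$ be compactly supported with $\dK(\nu,\nu')\le16t^3$. Then $\nu\boxplus\semi_t$ is $CL^3$-spread, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $x$ be a point at which the density $\varrho$ of $\nu\boxplus\semi_t$ is positive, and let $\alpha$ be its distribution function at $x$. It suffices to prove $\varrho(x)\le CL^3\alpha^{1/3}$. In \eqref{eq:subord} at $z=x$, write $\omega=u+iv$, so that $v=\pi t\varrho(x)$. Define $\vartheta(y)\in(0,\pi)$ by $\cot\vartheta(y)=(y-u)/v$. Then
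\begin{equation}\label{eq:angles}
 \int\sin^2\vartheta\,d\nu=\frac{v^2}t,\qquad\int(\vartheta-\sin\vartheta\cos\vartheta)\,d\nu=\pi\alpha .
\end{equation}
The first identity is the imaginary part of \eqref{eq:subord}. The second is the imaginary part, at $z=x$, of
\[
 \int\log(y-z)\,d(\nu\boxplus\semi_t)(y)=\int\log(y-\omega)\,d\nu(y)+\frac{(\omega-z)^2}{2t};
\]
the two sides have the same derivative by \eqref{eq:subord}, and their difference vanishes at infinity. In particular, $\int\vartheta^3\,d\nu\le C\alpha$.

Put $b=\min\{1,\alpha^{1/3}/t\}$, so that $\alpha/b^3\ge t^3$. For $y\le u+v/b$ we have $\vartheta(y)\ge b/2$. Hence $\nu'((-\infty,u+v/b])\le C\alpha/b^3$. Since $\nu'$ is $L$-spread, it follows that
\[
 \nu'([u-w,u+w])\le CLw\bigl(\alpha^{1/3}/b+\sqrt{Lw}\bigr)\qquad(w\ge v/b).
\]
The function $q(y)=\min\{b^2,v^2/(y-u)^2\}$ has total variation $2b^2$. Thus
\[
 \int q\,d\nu\le32t^3b^2+2v^2\int_{v/b}^\infty\frac{\nu'([u-w,u+w])}{w^3}\,dw
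 \le C\bigl(t\alpha^{2/3}+L\alpha^{1/3}v+L^{3/2}v^{3/2}b^{1/2}\bigr).
\]
If $b=1$, then $\sin^2\vartheta\le q$. If $b<1$, then $\sin^2\vartheta\le q+\vartheta^3/b$, and the additional term has integral at most $Ct\alpha^{2/3}$. Substituting $v=\beta t\alpha^{1/3}$ in \eqref{eq:angles}, we obtain
\[
 \beta^2\le C\bigl(1+L\beta+L^{3/2}\beta^{3/2}\bigr).
\]
Hence $\beta\le CL^3$, as required.
\end{proof}

\section{Counting nearly stable critical points}\label{sec:count}

This section is deterministic. Assume $\|M\|\le n$, let $R\le K\le n$, and put $s=s_K=(K/n)^{2/3}$. Fix a constant $L\ge1$. For $1\le h\le n^{10}$, let $\Reg(h)$ be the set of symmetric matrices $S$ such that
\begin{equation}\label{eq:reg}
 \Fro{(S+sI)_-}^2\le hs^2,\qquad N_S(x)\le L\bigl(K(x/s)^{3/2}+h\bigr)\quad(x\ge s).
\end{equation}
The parameter $h$ allows for negative eigenvalues, which may appear when the noise is resampled.

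Let $3\le p\le R$ and fix a field with $\Fro F\le4n$. Let $\eta=n^{-\gamma}$ for a constant $\gamma\ge30$. The constants in this section may depend on $L$ and $\gamma$. For $V\in\V_p$ with slack $S(V)$ and residual $r(V)$, let $\Hess_V$ be the compression of $\xi\mapsto S(V)\xi$ to the tangent space, which has dimension $d=n(p-1)$. Interlacing gives
\begin{equation}\label{eq:interlace}
 N_{\Hess_V}(x)\le R\,N_{S(V)}(x).
\end{equation}
Write $\kappa_d$ for the volume of the unit ball in $\R^d$, and $dV$ for Riemannian volume. We weigh approximate critical points by the measure
\begin{equation}\label{eq:weightV}
 \onevec\{\Fro{r(V)}\le\eta\}\ \det(\Hess_V^2+s^2I)^{1/2}\ \frac{dV}{\kappa_d\,\eta^d}.
\end{equation}
For a symmetric matrix $S$ and $|\lambda|\le s$, we similarly weigh approximate eigenvectors $z\in\R^n$ by
\begin{equation}\label{eq:weightz}
 \onevec\{|z|\le2,\ |(S-\lambda I)z|\le\eta\}\ \det\bigl((S-\lambda I)^2+s^2I\bigr)^{1/2}\ \frac{dz}{\kappa_n\,\eta^n}.
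\end{equation}
The term $s^2I$ ensures that even a degenerate critical point carries substantial weight.

\begin{lemma}[Each point has weight]\label{lem:lower}
If $\Fro{r(V)}\le\eta/n^3$, then the Frobenius ball of radius $n\eta$ about $V$ has measure at least $1/4$ under \eqref{eq:weightV}. If $|z|\le1$ and $|(S-\lambda I)z|\le\eta/n^3$, the same holds for the ball of radius $n\eta$ about $z$ under \eqref{eq:weightz}.
\end{lemma}

\begin{proof}
For tangent $\xi$ with $\Fro\xi\le n^{-10}$, let $V_\xi$ be obtained by normalizing the rows of $V+\xi$. This chart has Jacobian $1+o(1)$. The slack changes by at most $n^2\Fro\xi$ in operator norm, and each eigenvalue of $\Hess$ changes by at most $n^3\Fro\xi$. Since $s\ge1/n$ and $d\le n^2$, the determinant in \eqref{eq:weightV} changes by a factor $1+o(1)$. Also
\begin{equation}\label{eq:linearize}
 \Fro{r(V_\xi)-r(V)-\Hess_V\xi}\le n^2\Fro\xi\bigl(\Fro\xi+\Fro{r(V)}\bigr).
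\end{equation}
Indeed, the tangent part of the derivative of $r$ is $\Hess_V$, and the normal part is found by differentiating $\langle r_i,v_i\rangle=0$.

On the ellipsoid $\Fro{(\Hess_V^2+s^2I)^{1/2}\xi}\le(1-1/d)\eta$ we have $\Fro\xi\le\eta/s\le n\eta$, and \eqref{eq:linearize} gives $\Fro{r(V_\xi)}\le\eta$. The measure of its image is $(1+o(1))(1-1/d)^d\ge1/4$. The same ellipsoid argument applies to \eqref{eq:weightz}, where the residual is exactly linear.
\end{proof}

\begin{lemma}[The total weight is small]\label{lem:upper}
Under \eqref{eq:weightV}, the set of $V$ with $S(V)\in\Reg(h)$ has measure at most
\[
 \exp\Bigl(\bigl(RK+KR^{1/4}h^{3/4}+Rh\bigr)\log^8n\Bigr).
\]
If $S\in\Reg(h)$, the measure \eqref{eq:weightz} has total mass at most $\exp(C(K+h)\log n)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of $V$ with $\Fro{r(V)}\le\eta$ and $S(V)\in\Reg(h)$, and put $\rho=\eta^{2/3}$. We cover $\mathcal A$ by sets of diameter $\rho$ and then bound the measure of each.

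\smallskip
\noindent\emph{1. Two critical points differ mainly in low eigenvectors.}
Let $\|\cdot\|_4$ be the Schatten $4$-norm, and define a norm by
\[
 \|\Delta\|_h^2=\Fro\Delta^2+\sqrt h\,\|\Delta\|_4^2 .
\]
The first condition in \eqref{eq:reg} implies $\langle S_-,\Delta\Delta^\top\rangle\le s\|\Delta\|_h^2$. Suppose that $V,V'\in\mathcal A$ have slacks $S,S'$, and that $\Delta=V'-V$ has $\|\Delta\|_h\le w$, where $w\ge\rho$. Adding \eqref{eq:expand} at $V$ and at $V'$ gives
\[
 \langle S+S',\Delta\Delta^\top\rangle\le4\eta w\le sw^2 .
\]
Since $|S|=S+2S_-$ and $-S'\preceq S'_-$, we conclude that
\begin{equation}\label{eq:energy}
 \langle|S|,\Delta\Delta^\top\rangle\le4sw^2 .
\end{equation}

\smallskip
\noindent\emph{2. Halving the diameter.}
Consider a subset of $\mathcal A$ of $\|\cdot\|_h$-diameter at most $w$, and fix a point $V$ in it. Split $\Delta=\sum_k\Delta_k$ by the spectral projections of $S=S(V)$. The index $k=0$ corresponds to $(-\infty,s]$, and $k\ge1$ corresponds to $(2^{k-1}s,2^ks]$. There are $O(\log n)$ terms. By \eqref{eq:energy}, $\Fro{\Delta_k}^2\le8\cdot2^{-k}w^2$.

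Retain the $j_k$ largest singular values of $\Delta_k$, where
\[
 j_k=p\quad(k\le10),\qquad j_k=\min\{p,\lfloor4^{-k}h\log^5n\rfloor\}\quad(k>10).
\]
The discarded parts $E_k$ have orthogonal ranges and $\sum_k\Fro{E_k}^2\le w^2/128$. When $E_k\ne0$, we also have
\[
 \|E_k\|_4^4\le\frac{\Fro{\Delta_k}^4}{j_k+1}\le\frac{64w^4}{h\log^5n}.
\]
Hence $\|\sum_kE_k\|_h\le w/8$.

The $k$-th retained part has rank at most $j_k$, and its columns lie in a fixed space of dimension at most $N_S(2^ks)$. Discretizing its two factors gives a net of accuracy $wn^{-4}$ in Frobenius norm, with logarithmic size at most $Cj_k(N_S(2^ks)+R)\log n$. For $k>10$ we have $j_k\le R^{1/4}(4^{-k}h\log^5n)^{3/4}$. Thus \eqref{eq:reg} gives, for every $k$,
\[
 j_k\bigl(N_S(2^ks)+R\bigr)\le CT\log^4n,\qquad T:=RK+KR^{1/4}h^{3/4}+Rh .
\]
The product of these nets divides our subset into at most $\exp(CT\log^6n)$ parts of diameter at most $w/2$. After $O(\log n)$ repetitions, $\mathcal A$ is covered by at most $\exp(CT\log^7n)$ subsets of Frobenius diameter at most $\rho$.

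\smallskip
\noindent\emph{3. The measure of one part.}
Fix $V$ in one of these subsets and use the chart from Lemma~\ref{lem:lower}. By \eqref{eq:linearize}, the subset lies in the image of
\[
 \{\xi:\Fro\xi\le2\rho,\ \Fro{r(V)+\Hess_V\xi}\le(1+1/d)\eta\}.
\]
Let $\lambda_i$ be the eigenvalues of $\Hess_V$, and let $k$ of them lie in $[-s,s]$. Bound the corresponding $k$ coordinates by $2\rho$, and the other coordinates by the residual condition. The volume is at most
\[
 e\,(4\rho)^k\kappa_{d-k}\,\eta^{d-k}\prod_{|\lambda_i|>s}|\lambda_i|^{-1}.
\]
Since $\kappa_{d-k}/\kappa_d\le d^k$, the measure of the subset is at most
\[
 Cn^{Ck}\exp\Bigl(\sum_{|\lambda_i|>s}s^2/\lambda_i^2\Bigr)\le\exp\bigl(CR(K+h)\log n\bigr).
\]
The last inequality follows from \eqref{eq:reg} and \eqref{eq:interlace} by dyadic summation. This proves the first assertion. For the second, apply the same volume computation to $S-\lambda I$ on the ball $|z|\le2$. No covering is needed, and the factor $R$ is absent.
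\end{proof}

\section{Resampling the noise}\label{sec:resample}

We now combine the two preceding sections. A chain with an atypical spectrum has substantial weight by Lemma~\ref{lem:lower}. Resampling the noise on the orthogonal complement of the chain preserves all its equations and makes its spectrum typical. If atypical chains were likely to exist, typical ones would therefore have more weight than Lemma~\ref{lem:upper} allows. We resample only a small part of the noise, so that the determinants do not change too much.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Put $K_0=n$ and $K_j=n^{\delta/4}\sqrt{RK_{j-1}}$. Let $J$ be the first index with $K_J\le Rn^{3\delta/4}$. It is bounded in terms of $\delta$, and
\[
 Rn^{\delta/2}\le K_j\le n^{-\delta/8}K_{j-1}\qquad(1\le j\le J).
\]
Set $t_j=(K_{j-1}/n)^{1/3}$ for $1\le j\le J+1$, and $t_{J+2}=0$. Since $t_1=1$, we may write $W=W_1+\dots+W_{J+1}$ with independent summands, where $W_j$ has the law of $\sqrt{t_j-t_{j+1}}\,W$. Except with probability $e^{-cn}$, all the summands have norm at most $3$.

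For a diagonal matrix $D$, put $H_j=D-A-\sum_{i<j}W_i$ and $S=D-M$. Define the two discrepancies
\[
 e_j(D)=n\,\dK(\nu_{H_{j+1}},\,\nu_{H_j}\boxplus\semi_{t_j-t_{j+1}}),\qquad
 e_j'(D)=n\,\dK(\nu_S,\,\nu_{H_j}\boxplus\semi_{t_j}).
\]
We will show that, with the stated probability, every multiplier in every chain has $e_j,e_j'\le K_j$ for all $j\le J$.

\smallskip
\noindent\emph{1. Consequences of small discrepancies.}
Suppose that $e_i(D)\le2K_i$ for all $i<j$. Repeated use of Lemma~\ref{lem:spread} shows that
\begin{equation}\label{eq:isspread}
 \nu_{H_j}\boxplus\semi_\tau\ \text{ is $L_0$-spread for every }\tau\in[t_j/2,t_j],
\end{equation}
where $L_0$ depends only on $\delta$. Indeed, $2K_{j-1}/n=2t_j^3\le16\tau^3$. For $j=1$ the hypothesis of that lemma holds with any spread measure $\nu'$.

Next, let $s=s_K$ and suppose that $\nu_S$ is within distance $2K/n$ of an $L_0$-spread measure. If $\Fro{(S+sI)_-}^2\le hs^2$, then $N_S(-2s)\le h$. Hence, for $x\ge s$,
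\begin{equation}\label{eq:toreg}
 N_S(x)\le2K+n\Bigl[\Bigl(\frac{h+2K}n\Bigr)^{2/3}+L_0(x+2s)\Bigr]^{3/2}\le L\bigl(K(x/s)^{3/2}+h\bigr).
\end{equation}
This fixes the constant $L$ in \eqref{eq:reg}, and says that $S\in\Reg(h)$. If all discrepancies of a chain are at most the corresponding $K_j$, we may take $K=K_J$ and $h=1$. We obtain $N_{S_a}(s_R)\le L(K_J+1)\le Rn^\delta$, which is the assertion of the proposition.

It remains to exclude a first failure. Fix $j\le J$ and write
\[
 K=K_{j-1},\qquad Q=K_j,\qquad s=s_K,\qquad t=t_j .
\]
The relations we need are
\begin{equation}\label{eq:relations}
 ns^2/t=K,\qquad Q^2=n^{\delta/2}RK,\qquad Rn^{\delta/2}\le Q\le K .
\end{equation}
Say that a chain \emph{fails at $j$} if all its multipliers have $e_i,e_i'\le K_i$ for $i<j$, but one has $\max\{e_j,e_j'\}>Q$.

\smallskip
\noindent\emph{2. A measure on approximate chains.}
Sum over the dimensions $p_a$. Sum also over the matrices $B_a$ with $\Fro{B_a}\le2\sqrt n$, and over one number $\lambda\in[-s,s]$ for each column of each $Z_a$, with all entries restricted to a grid of mesh $n^{-40-20\ell}$. There are at most $\exp(CR^2\log n)$ terms. For each term, integrate over
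\[
 V_1,\ Z_1,\ V_2,\ Z_2,\ \dots,\ V_\ell,\ Z_\ell ,
\]
with $V_1$ outermost. For $V_a$ use \eqref{eq:weightV} with the field $Z_{a-1}B_a$, whose Frobenius norm is at most $4n$. For each column of $Z_a$ use \eqref{eq:weightz} with the slack $S_a$ of $V_a$. The $i$-th of these $2\ell$ matrices is given the tolerance $\eta_i=n^{-30-10(2\ell-i)}$.

Write $\chi$ for the list of all the variables. Our measure has the form
\[
 \mathfrak M(d\chi)=\onevec\{\text{all residuals are within tolerance}\}\ \Theta(\chi,M)\,d\chi ,
\]
where $\Theta$ is the product of the determinant factors, and $d\chi$ does not depend on the noise. Let $\mathcal T_h$ be the condition that $\|M\|\le n$ and $S_a\in\Reg(h)$ for every $a$. Integrating from the inside with Lemma~\ref{lem:upper} gives, for every realization of the noise,
\begin{equation}\label{eq:total}
 \mathfrak M(\mathcal T_h)\le\exp\Bigl(C\bigl(RK+KR^{1/4}h^{3/4}+Rh\bigr)\log^8n\Bigr).
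\end{equation}

Let $\mathcal B$ be the following condition on $\chi$ and the noise: all $\|W_i\|\le3$; all $S_a\succeq-sI$; all multipliers have $e_i,e_i'\le2K_i$ for $i<j$; and one multiplier has $\max\{e_j,e_j'\}>Q/2$. If all $\|W_i\|\le3$ and some chain fails at $j$, we claim that
\begin{equation}\label{eq:detect}
 \mathfrak M(\mathcal B)\ge4^{-\ell(R+1)}.
\end{equation}
Round the matrices $B_a$ and the eigenvalues of this chain to the grid. Then apply Lemma~\ref{lem:lower} successively. Moving the first $i$ matrices within the balls of that lemma changes the residuals of the next matrix by at most $n^4\eta_i\le\eta_{i+1}/n^3$, so the lemma applies at each stage. Each multiplier moves by at most $n^{-25}$ in operator norm. By Weyl's inequality, which also applies after adding a free semicircular element, the quantiles of all the measures in the discrepancies move by at most $n^{-25}$. The free convolutions have density at most $\sqrt n$, so each discrepancy changes by less than one. As $s\ge2s_R$, the resulting lists satisfy $\mathcal B$. This proves \eqref{eq:detect}.

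\smallskip
\noindent\emph{3. Conditioning on the equations.}
Fix $\chi$. Let $\Pi$ be the orthogonal projection onto the span of the columns of all $V_a$ and $Z_a$. Its rank is at most $2\ell R$. Condition on $W_i$ for $i<j$, and on $W_i\Pi$ for $i\ge j$. This determines the multipliers, the residuals, the matrices $H_j$, and the discrepancies $e_i$ for $i<j$. For $i\ge j$, the remaining block of $W_i$ has the law of $(I-\Pi)W_i'(I-\Pi)$, where $W_i'$ is an independent copy of $W_i$. In terms of standard Gaussian coordinates for these blocks, $M$ is $\sqrt{2t/n}$-Lipschitz in Frobenius norm. Write $\Prob_*$ and $\E_*$ for conditional probability and expectation.

We need only consider conditioned values with $\Prob_*(\mathcal B)>0$. For these, \eqref{eq:isspread} holds for every multiplier, and $\|M\|\le n$ with conditional probability $1-o(1)$. The matrices $W_i$ and $W_i'$ differ by rank at most $4\ell R=o(Q)$. Interlacing and Lemma~\ref{lem:local} therefore give
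\begin{equation}\label{eq:rare1}
 \Prob_*\bigl\{\max\{e_j,e_j'\}>Q/2\text{ for some multiplier}\bigr\}\le\exp(-cQ^2/\log^8n).
\end{equation}

Put $\Psi=\max_a\Fro{(S_a+sI)_-}$, and let $h$ be the least number in $\{1,2,4,\dots\}$ with $\Prob_*\{\Psi\le s\sqrt h\}\ge1/2$. The polynomial bounds on the norms give $h\le n^{10}$. By \eqref{eq:isspread}, \eqref{eq:toreg} and \eqref{eq:rare1},
\begin{equation}\label{eq:typical}
 \Prob_*(\mathcal T_h)\ge2/5 .
\end{equation}
On $\mathcal B$ we have $\Psi=0$. If $h\ge2$, a median of $\Psi$ is at least $s\sqrt{h/2}$, so Gaussian concentration and \eqref{eq:relations} give $\Prob_*(\mathcal B)\le e^{-Kh/8}$. Combining this with \eqref{eq:rare1}, and using $K=o(Q^2/\log^8n)$ when $h=1$, we obtain
\begin{equation}\label{eq:rare2}
 \Prob_*(\mathcal B)\le\exp(-cQ^2/\log^8n-cKh).
\end{equation}
Also $\mathcal B\subseteq\mathcal T_h$. For $j>1$ this follows from $e_{j-1}'\le2K$ and \eqref{eq:toreg}, and for $j=1$ it follows from $K=n$.

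\smallskip
\noindent\emph{4. Comparing the determinants.}
Define the convex decreasing function
\[
 g(x)=(1+x/s)^{-2}\quad(x\ge0),\qquad g(x)=1-2x/s\quad(x<0).
\]
By \eqref{eq:reg}, $\tr g(S)\le C(K+h)$ for every $S\in\Reg(h)$. Thus $\mathcal T_h$ lies in the convex set of Gaussian coordinates on which $\tr g(S_a)\le C(K+h)$ for all $a$. We bound the derivative of $\log\Theta$ on this set.

For a symmetric operator $T$ and a variation $\dot T$, the derivative of $\log\det(T^2+s^2I)^{1/2}$ has modulus at most $(\tr(T^2+s^2I)^{-1})^{1/2}\Fro{\dot T}$. Moreover, $s^2/((x-\lambda)^2+s^2)\le Cg(x)$ when $|\lambda|\le s$. Each of the $\ell R$ eigenvector factors therefore contributes at most $Cs^{-1}\sqrt{K+h}\,\Fro{\dot M}$. For each of the $\ell$ Hessian factors, \eqref{eq:interlace} bounds the trace by $CR(K+h)/s^2$, and $\Fro{\dot\Hess}\le\sqrt R\,\Fro{\dot M}$. Hence $\log\Theta$ has a Lipschitz constant $b$ with
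\[
 b^2\le\frac{CR^2(K+h)}{s^2}\cdot\frac tn=CR^2\Bigl(1+\frac hK\Bigr).
\]

Extend $\log\Theta$ from the convex set to a $b$-Lipschitz function $\phi$ on the whole Gaussian space, and put $m=\E_*\phi$. Gaussian concentration gives $\E_*e^{2\phi}\le e^{2m+2b^2}$ and $\Prob_*\{\phi<m-2b\}\le e^{-2}$. By Cauchy--Schwarz and \eqref{eq:typical},
\[
 \E_*[\Theta\onevec_{\mathcal B}]\le e^{m+b^2}\,\Prob_*(\mathcal B)^{1/2},\qquad
 \E_*[\Theta\onevec_{\mathcal T_h}]\ge\tfrac15e^{m-2b}.
\]
The relations \eqref{eq:relations} show that $b^2=o(Q^2/\log^8n+Kh)$. Thus \eqref{eq:rare2} yields
\begin{equation}\label{eq:ratio}
 \E_*[\Theta\onevec_{\mathcal B}]\le\exp(-cQ^2/\log^8n-cKh)\ \E_*[\Theta\onevec_{\mathcal T_h}].
\end{equation}

\smallskip
\noindent\emph{5. Summing over the chains.}
The value of $h$ depends on $\chi$ and on the conditioning, so we bound the right side of \eqref{eq:ratio} by its sum over all dyadic $h\le n^{10}$. Multiply by the indicator of the residual conditions, which the conditioning determines. Take expectations and integrate over $\chi$. By \eqref{eq:total},
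\[
 \E\,\mathfrak M(\mathcal B)\le\sum_h\exp\Bigl(-\frac{cQ^2}{\log^8n}-cKh+C\bigl(RK+KR^{1/4}h^{3/4}+Rh\bigr)\log^8n\Bigr).
\]
Young's inequality gives $CR^{1/4}h^{3/4}\log^8n\le ch/2+C'R\log^{32}n$. We also have $R\log^8n=o(K)$ and $Q^2=n^{\delta/2}RK$. The sum is therefore at most $\exp(-c'Q^2/\log^8n)$.

By \eqref{eq:detect} and Markov's inequality, the probability that all $\|W_i\|\le3$ and some chain fails at $j$ is at most
\[
 4^{\ell(R+1)}\exp(-c'Q^2/\log^8n)\le e^{-R^2}/J .
\]
A union bound over $j$ completes the proof.
\end{proof}

\section{The dependence on the noise}\label{sec:open}

Some dependence on $\sigma$ is necessary. For the extremal graphs of \cite{BN26} the optimum is unique, and rank is lower semicontinuous, so a sufficiently small perturbation cannot lower the rank.

We do not expect the factor $\sigma^{-3/5}$ to be sharp. It combines the largest possible cost $1/(\sigma r)$ of restoring the diagonal with the narrowest possible spread $(r/n)^{2/3}$ of $r$ eigenvalues. Consider instead the projection $A$ onto a random subspace of dimension $\sigma^2n$. Heuristically, this example has the largest cost, but its spread is $\sigma^{-1/3}(r/n)^{2/3}$. The two quantities then agree at $r=(n/\sigma)^{2/5}$, which reaches the Barvinok--Pataki scale at $\sigma=n^{-1/4}$.

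\begin{conjecture}\label{conj:sigma}
If $\sigma=n^{-\beta}$ with $0\le\beta\le1/4$, then both $r_\sigma(n)$ and $p_\sigma(n)$ equal $n^{2(1+\beta)/5+o(1)}$.
\end{conjecture}

Corollary~\ref{cor:exponent} is the case $\beta=0$. Our resampling argument uses Gaussian noise on all pairs of vertices. It does not cover random edge flips or noise confined to the edges of a sparse graph, and it would be interesting to know the smoothed exponent in those models.

\begin{thebibliography}{99}

\bibitem{AM04} T. Aspelmeier and M. A. Moore, \emph{Generalized Bose--Einstein phase transition in large-$m$ component spin glasses}, Phys. Rev. Lett. \textbf{92} (2004), 077201.

\bibitem{ABC13} A. Auffinger, G. Ben Arous, and J. \v Cern\'y, \emph{Random matrices and complexity of spin glasses}, Comm. Pure Appl. Math. \textbf{66} (2013), 165--201.

\bibitem{Bar95} A. I. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. \textbf{13} (1995), 189--202.

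\bibitem{BN26} A. Bhardwaj and V. Narayanan, \emph{Optimal solution ranks in the Max-Cut semidefinite relaxation}, arXiv:2610.34324.

\bibitem{BBJN18} S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli, \emph{Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form}, Conference on Learning Theory, 2018.

\bibitem{Bia97} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997), 705--718.

\bibitem{BAC19} N. Boumal, P.-A. Absil, and C. Cartis, \emph{Global rates of convergence for nonconvex optimization on manifolds}, IMA J. Numer. Anal. \textbf{39} (2019), 1--33.

\bibitem{BVB20} N. Boumal, V. Voroninski, and A. S. Bandeira, \emph{Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs}, Comm. Pure Appl. Math. \textbf{73} (2020), 581--608.

\bibitem{BOV14} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, \emph{Grothendieck inequalities for semidefinite programs with rank constraint}, Theory Comput. \textbf{10} (2014), 77--105.

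\bibitem{BM03} S. Burer and R. D. C. Monteiro, \emph{A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization}, Math. Program. \textbf{95} (2003), 329--357.

\bibitem{CM22} D. Cifuentes and A. Moitra, \emph{Polynomial time guarantees for the Burer--Monteiro method}, Advances in Neural Information Processing Systems, 2022.

\bibitem{EH26} H. Esfandiari and M. Hajiaghayi, \emph{Optimal rank and stability of random semidefinite programs}, arXiv:2612.48601.

\bibitem{Fyo04} Y. V. Fyodorov, \emph{Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices}, Phys. Rev. Lett. \textbf{92} (2004), 240601.

\bibitem{GW95} M. X. Goemans and D. P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM \textbf{42} (1995), 1115--1145.

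\bibitem{Has00} M. B. Hastings, \emph{Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry}, J. Stat. Phys. \textbf{99} (2000), 171--217.

\bibitem{HL19} J. Huang and B. Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019), 209--253.

\bibitem{JBAS10} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, \emph{Low-rank optimization on the cone of positive semidefinite matrices}, SIAM J. Optim. \textbf{20} (2010), 2327--2351.

\bibitem{MMMO17} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, \emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, Conference on Learning Theory, 2017.

\bibitem{Pat98} G. Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. \textbf{23} (1998), 339--358.

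\bibitem{PJB18} T. Pumir, S. Jelassi, and N. Boumal, \emph{Smoothed analysis of the low-rank approach for smooth semidefinite programs}, Advances in Neural Information Processing Systems, 2018.

\bibitem{vSW19} P. von Soosten and S. Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019), paper no.~75.

\bibitem{WW20} I. Waldspurger and A. Waters, \emph{Rank optimality for the Burer--Monteiro factorization}, SIAM J. Optim. \textbf{30} (2020), 2577--2602.

\end{thebibliography}
\end{document}
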